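# Inference on a Single Orbit: The Two-Spin Threshold for Arc-Transitive Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Orbital Markov chains and other lifted algorithms rest on the expectation that symmetry makes approximate inference easier. We show that, unless NEXP ⊆ BPEXP, having one orbit of variables and one orbit of features does not move the worst-case boundary of tractability for antiferromagnetic two-spin systems. Fix a degree $\Delta\ge3$ and such a system (the hard-core model, or the Ising model with any field) that has non-uniqueness on the $\Delta$-regular tree. Under the stated assumption, no randomized quasi-polynomial-time algorithm samples approximately on connected arc-transitive $\Delta$-regular Cayley graphs with $n$ vertices. Nor does one approximate the partition function within $e^{cn}$, for some constant $c>0$. Both statements hold even on expanders of logarithmic girth. The main step is a formula expressing the free energy of certain arc-transitive graphs through the optimum of a cut problem on a finite group.

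## 1 Introduction

Many inference algorithms are designed around the symmetries of a graphical model. Lifted belief propagation merges variables that exchange the same messages [29], and exchangeability reduces exact inference to a small number of orbits [24]. Niepert's orbital Markov chains [23] follow every step of a sampler by a random automorphism. That work proposed relating the amount of symmetry in a model to polynomial approximability, with the sampling of independent sets as its test case.

Without symmetry this test case is well understood. On graphs of degree $\Delta$ it is tractable below the uniqueness threshold of the $\Delta$-regular tree [34] and hard above it [14, 30, 31]. The hard instances, however, are assembled from random gadgets wired according to an arbitrary graph. They say nothing about the models for which lifted inference is intended.

We ask whether the threshold moves on *arc-transitive* graphs, where any ordered pair of adjacent variables can be mapped to any other. We prove that it does not, unless NEXP ⊆ BPEXP. The result covers every degree $\Delta\ge3$ and every antiferromagnetic two-spin system in the non-uniqueness region. The excluded approximation factor $e^{cn}$ is optimal up to the value of $c$. Thus the conclusion of the Sly–Sun theorem [31] holds for models with a single orbit of variables and a single orbit of features.

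The difficulty is that an arc-transitive graph has no room for gadgets. No edge is weaker than another, and none can be designated as a wire. We instead arrange for a typical *sample* to break the symmetry. Our graphs are nearly bipartite in many equivalent ways, and each way singles out a sparse set of frustrated edges. We determine the free energy lost per frustrated edge, and show that minimizing the total loss solves a hard cut problem.

## 2 Background and Related Work

We collect the facts about groups and spin systems that the proofs use, and then discuss earlier work.

### 2.1 Group Theory

A *list* is a finite multiset. For a function $\varphi$ on a finite group, put $(R_s\varphi)(x)=\varphi(xs)$. Norms and distances of functions refer to the uniform measure. A list $S$ has *bias* at most $\zeta$ if $\mathbf E_{s\in S}R_s$ has norm at most $\zeta$ on functions of mean zero.

**(G1)** Let $U_t=\mathrm{EL}_3(\mathbb Z\langle x_1,\dots,x_t\rangle)$ be the group generated by elementary $3\times3$ matrices over the free ring. It is finitely generated and perfect, and it has property (T) [12]. Hence, for every $\zeta>0$, one symmetric generating list of $U_t$ has bias at most $\zeta$ in all finite quotients.

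**(G2)** For every $\zeta>0$ there is a $k$ such that every finite symmetric group has a list of length $k$ and bias at most $\zeta$ [19].

**(G3)** Let $\Lambda=\langle a\rangle*\langle\rho\rangle$, with $a$ of order $2$ and $\rho$ of order $\Delta$. The involutions $a_i=\rho^ia\rho^{-i}$, $0\le i<\Delta$, generate their free product. The group $\Lambda$ is the Hecke subgroup of $\mathrm{PSL}_2(\mathbb Z[2\cos(\pi/\Delta)])$.

Call a prime $p$ *admissible* if it is sufficiently large and $p\equiv1\pmod{2\Delta}$. Reduction maps $\Lambda$ to $Q_p=\mathrm{PSL}_2(\mathbb F_p)$. Algebraic norms of entries grow at most exponentially with word length, so no nontrivial word of length at most $c\log p$ is in the kernel. Proper subgroups of $Q_p$ are metabelian or have order at most $60$, so $a_0a_1$ and $a_0a_2$ generate $Q_p$. Generating pairs with logarithmic girth have a uniform spectral gap [6, Theorem 3], and therefore diameter $O(\log p)$.

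We also use some standard facts. The action of $Q_p$ on the projective line is 2-transitive, its point stabilizers are metabelian, and a nontrivial element fixes at most two points. Nontrivial irreducible representations of $Q_p$ have dimension at least $(p-1)/2$.

### 2.2 Two-Spin Systems

Let $G$ be a $\Delta$-regular graph with $n$ vertices, and let $\lambda>0$ and $0\le\beta<1$. For a vertex set $X$ spanning $e(X)$ edges, put
$$\pi(X)=\frac{\lambda^{|X|}\beta^{e(X)}}{Z(G)},\qquad Z(G)=\sum_X\lambda^{|X|}\beta^{e(X)} .$$
For $\beta=0$ this is the hard-core model on independent sets. For $\beta>0$ it is the antiferromagnetic Ising model with an arbitrary field.

Let
$$F(q)=\frac{1+\beta\lambda q^{\Delta-1}}{1+\lambda q^{\Delta-1}},$$
and let $q^-\le q^+$ be the extreme fixed points of $F\circ F$ in $[0,1]$. Then $F(q^\pm)=q^\mp$. *Non-uniqueness* means $q^-<q^+$. For $\beta=0$ this is the condition $\lambda>\lambda_c(\Delta)=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$. In the interior of the uniqueness region, $Z(G)$ has a fully polynomial approximation scheme [28, 34].

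With $\Theta(q,q')=1-(1-q)(1-q')/(1-\beta)$, define
$$\Phi=\frac12\sum_\pm\ln\big(1+\lambda(q^\pm)^\Delta\big)-\frac\Delta2\ln\Theta(q^+,q^-),\qquad 
\kappa=\frac12\ln\frac{\Theta(q^+,q^-)^2}{\Theta(q^+,q^+)\,\Theta(q^-,q^-)} .$$
Under non-uniqueness, $\kappa>0$. Sly and Sun [31, Theorem 4] proved that $\frac1n\ln Z(G)\to\Phi$ along bipartite $\Delta$-regular graphs whose girth tends to infinity.

### 2.3 Symmetry and Complexity

Group averaging can accelerate Markov chains substantially [7, 23]. Vertex-transitivity also helps counting algorithms on bipartite graphs of low threshold rank at large fugacity [22]. In the other direction, clique and coloring problems are hard on Cayley graphs of unbounded degree [8, 15].

The closest hardness results of bounded degree concern translation-invariant systems on grids [1, 16]. They use specially designed interactions and have a vanishing gap per site. Like the lower bounds for lifted inference in [17], they involve exponential-time classes. We write NEXP and BPEXP for nondeterministic and bounded-error randomized time $2^{\mathrm{poly}}$. If P = BPP, our assumption is simply NEXP ≠ EXP.

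Several ingredients are adapted from earlier work. The constant $\kappa$ and the idea of optimizing a local observable over tree measures come from [30, 31]. We use routing as in [25], the sortedness test of [11], Dinur's gap amplification [10], and a variant of the Friedgut–Kalai–Naor theorem [13, 18]. Shrinking supports by commutators is familiar from [5], and expansion in direct products is studied in [27].

## 3 Symmetric Cut Problems

Let $A$ be a finite group with a central involution $z$. A function $\varphi:A\to\{\pm1\}$ is *odd* if $\varphi(zx)=-\varphi(x)$. For a list $S$, define
$$\mathrm{cost}_S(\varphi)=\Pr_{x\in A,\ s\in S}[\varphi(xs)\ne\varphi(x)],\qquad \omega_A(S)=\min_{\varphi\text{ odd}}\mathrm{cost}_S(\varphi).$$

**Example 3.1.** Let $A=\{\pm1\}^m$ and $z=(-1,\dots,-1)$, and let $S$ consist of the $m$ single flips. Then $\omega_A(S)=1/m$, and the optimal functions are $\pm x_i$. The problem treats all coordinates alike, but every solution selects one.

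The problem is hard to approximate even when the list is fixed and only the group varies.

**Theorem 3.2.** *For every language $\mathcal L\in\mathrm{NEXP}$ there are $t$, a list $S_1$ in $U_t$, and $\gamma>0$ with the following property. From an input $w$ one can compute, in deterministic time $2^{\mathrm{poly}(|w|)}$, a finite quotient $A$ of $U_t$, a central involution $z\in A$, and a rational $\omega_0$ such that*
$$w\in\mathcal L\ \Rightarrow\ \omega_A(S_1)\le\omega_0,\qquad w\notin\mathcal L\ \Rightarrow\ \omega_A(S_1)\ge\omega_0+\gamma .$$

The proof is in Appendix A. These instances still have many kinds of edges and a large degree, and they concern optimization rather than a Gibbs distribution. The next section removes all three limitations.

## 4 Graphical Models with One Orbit

Fix $U=U_t$, a list $S_1$ in $U$, and a small $\theta>0$ with $1/\theta$ an integer. Let $S_0$ be a list of bias at most $\theta^2$ as in (G1). Let $S=(s_1,\dots,s_k)$ consist of copies of $S_0$ and $S_1$, with the latter making up a fraction $\theta$ of the entries.

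Take a large admissible prime $p$. The $N=p+1$ points of the projective line $\mathbb P$ are called *lamps*. Put $r=\lfloor c\log p\rfloor$, with $c=c(\Delta)$ small enough that $\Delta^{2r}\le N^{1/4}$.

Choose lamps $h_1,\dots,h_k$ such that the points $wh_j$ are all distinct, as $j$ varies and $w\in\Lambda$ ranges over words of at most $20r$ letters. Here a letter is $a$ or a power of $\rho$. A greedy choice works for small $c$, because (G3) excludes at most $(k+2)\Delta^{O(r)}<p$ points at each step.

Let $A$ be a finite quotient of $U$ with a central involution $z$. Write $s^{(h)}\in A^{\mathbb P}$ for the element that equals $s$ at $h$ and is trivial elsewhere. We also write $z$ for $(z,\dots,z)$. For a second admissible prime $p'$, put
$$\Gamma_0=A^{\mathbb P}\rtimes Q_p,\qquad\Gamma=\Gamma_0\times Q_{p'},\qquad d=\prod_{j=1}^k s_j^{(h_j)}\,(s_j^{-1})^{(ah_j)} .$$
The assignments $a\mapsto(zd,a,a)$ and $\rho\mapsto(1,\rho,\rho)$ define a homomorphism $\Lambda\to\Gamma$. **Let $G$ be the Cayley graph of $\Gamma$ with generators $a_0,\dots,a_{\Delta-1}$.** Conjugation by $\rho$ permutes these cyclically, so $G$ is arc-transitive.

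We write vertices as $(\xi,g,y)$. Crossing an edge multiplies $\xi$ by $z$ and modifies $2k$ lamps, one for each entry of $S$ and one for each inverse. Arcs near a vertex correspond to short words $w\in\Lambda$, and the lamps belonging to an arc are the points $gwh_j$. This gives:

**(P)** The lamps modified by an edge and by the edges within distance $2r+2$ of it are all distinct. For uniform $g$, any two of them form a uniform pair of distinct lamps.

A *defect* of a $\pm1$ coloring is a monochromatic edge. It is *isolated* if no other defect lies within distance $2r+2$.

**Example 4.1.** Fix a lamp $h$ and an odd $\varphi$, and color $(\xi,g,y)$ by $\varphi(\xi_h)$. Because of the factor $z$, only edges that modify $h$ can be defects. All defects are therefore isolated, and their fraction among the edges is
$$\frac{2k}N\mathrm{cost}_S(\varphi)=\frac{2k}N\Big(\frac{1-\theta}2+\theta\,\mathrm{cost}_{S_1}(\varphi)+O(\theta^2)\Big).$$

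The following theorem says that these colorings determine the free energy, at a price of $\kappa$ per defect. It is proved in Appendix B.

**Theorem 4.2.** *Fix $\Delta\ge3$, parameters $(\lambda,\beta)$ with non-uniqueness, $t$, and $S_1$. For every sufficiently small $\theta$ as above there are $p$, $p_0$ and $c>0$ such that the following holds for all $(A,z)$ and all admissible $p'\ge p_0|\Gamma_0|$. Write $\omega=\omega_A(S_1)$.*

*(a) $G$ is connected, has girth at least $c\log n$, and has spectral gap at least $c$.*

*(b) The free energy is*
$$\frac1n\ln Z(G)=\Phi-\frac{\Delta\kappa k}N\Big(\frac{1-\theta}2+\theta\omega+O(\theta^2)\Big).$$

*(c) Suppose a random vertex set can be coupled with a sample of $\pi$ so that they differ in at most $cn$ vertices with probability at least $1/2$. From this set, a randomized polynomial-time algorithm finds an odd $\varphi$ that has $\mathrm{cost}_{S_1}(\varphi)\le\omega+O(\theta)$ with probability at least $1/4$.*

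*The constants in $O(\cdot)$ depend only on $\Delta,\lambda,\beta$.*

### 4.1 Counting, Sampling, and Mixing Times

We can now state the main result.

**Theorem 4.3.** *Assume $\mathrm{NEXP}\not\subseteq\mathrm{BPEXP}$. For every $\Delta\ge3$ and all $\lambda>0$, $0\le\beta<1$ with non-uniqueness, there is $c>0$ such that the following holds. Consider connected arc-transitive $\Delta$-regular Cayley graphs with girth at least $c\log n$ and spectral gap at least $c$. On this class, no randomized algorithm running in time $\exp((\log n)^{O(1)})$ can*

*(a) approximate $Z(G)$ within a factor $e^{cn}$ with probability at least $2/3$, or*

*(b) sample from $\pi$ within total variation distance $1/2$, or even in the weaker sense of Theorem 4.2(c).*

*Proof.* Let $\mathcal L\in\mathrm{NEXP}$, and apply Theorem 3.2 and then Theorem 4.2. Choose $\theta$ so that the errors of order $\theta$ are below $\gamma/4$, and take the least permitted $p'$. Then $n=|A|^{O(1)}=2^{\mathrm{poly}(|w|)}$, so building $G$ and running a quasi-polynomial algorithm on it takes exponential time.

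For small constant $c$, an estimate as in (a) determines $\omega$ to within less than $\gamma/2$, which decides whether $w\in\mathcal L$. Only fixed rational approximations of $\Phi$ and $\kappa$ are needed.

Given a sampler as in (b), decode its output and accept if the resulting cost is below $\omega_0+\gamma$. This never accepts $w\notin\mathcal L$, and accepts $w\in\mathcal L$ with probability at least $1/4$. Repetition puts $\mathcal L$ in BPEXP. ∎

**Corollary 4.4.** *Let $\Delta\ge3$ and let $\lambda$ be rational. Consider the orbital insert/delete chain of [23], with the full automorphism group, on connected arc-transitive $\Delta$-regular graphs. It is rapidly mixing if $\lambda<\lambda_c(\Delta)$. Unless $\mathrm{NEXP}\subseteq\mathrm{BPEXP}$, it is not rapidly mixing if $\lambda>\lambda_c(\Delta)$.*

*Proof.* Below the threshold the ordinary chain mixes rapidly [2]. The orbital step commutes with it and preserves $\pi$, so it cannot increase the distance to $\pi$. For bounded degree the automorphism group can be computed [21], and then sampled, in polynomial time. Rapid mixing above the threshold would therefore contradict Theorem 4.3(b). ∎

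## 5 Discussion

For connected cubic arc-transitive graphs, Tutte's theorem [33] allows at most $48n$ automorphisms. Our instances have at least $3n$, so they are within a constant factor of the maximum.

NP-hardness cannot be expected here. There are only $\exp((\log n)^{O(1)})$ groups of order $n$ [26], and hence only that many Cayley graphs of fixed degree. A lookup table combined with isomorphism testing [21] gives circuits of quasi-polynomial size for $Z(G)$. NP-hardness would give such circuits to all of NP. A similar sparsity obstruction appears in [20].

Our graphs are not bipartite, and the theorem says nothing about bipartite ones. It also leaves open systems with more than two spins, such as proper colorings. Finally, it is a worst-case statement, and orbital moves can still be very effective on particular models. What it shows is that, under our assumption, a general guarantee beyond the uniqueness threshold needs more than transitivity, expansion and girth.

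## A Proof of Theorem 3.2

Both appendices use the following version of the Friedgut–Kalai–Naor theorem.

**Lemma A.1.** *Let $X_1,X_2,\dots$ be finitely many real random variables whose joint law is invariant under changing the sign of any one of them. Suppose that any at most four of the events $\{|X_i|>1/2\}$ have joint probability within a factor two of the product of their probabilities. If $f$ is $\pm1$-valued and $\mathbf E(f-\sum X_i)^2\le\varepsilon$, then $\Pr[fX_i\le0]=O(\sqrt\varepsilon)$ for some $i$.*

*Proof.* We may assume $\varepsilon$ is small. Condition on all $|X_i|$, and let $\varepsilon'$ be the conditional squared error. Then $\Sigma=\sum X_i$ is a Rademacher sum with $\||\Sigma|-1\|_2\le\sqrt{\varepsilon'}$. If $\varepsilon'\le1$, then $\sum X_i^2=1+O(\sqrt{\varepsilon'})$, and the Cauchy–Schwarz and Khintchine inequalities give
$$2\sum_{i\ne j}X_i^2X_j^2=\operatorname{Var}(\Sigma^2)\le\mathbf E(\Sigma^2-1)^2=O(\sqrt{\varepsilon'}).$$
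So all terms but the largest have total square $O(\sqrt{\varepsilon'})$. Apply Chebyshev's inequality and remove the conditioning. With probability $1-O(\sqrt\varepsilon)$, exactly one $|X_i|$ exceeds $1/2$, and that $X_i$ has the sign of $f$.

Put $y_i=\Pr[|X_i|>1/2]$ and $\varsigma=\sum_{i\ne j}y_iy_j$. Let $Y$ count the ordered pairs of distinct indices for which both events occur. Since $\sum y_i=O(1)$, we have $\mathbf EY\ge\varsigma/2$ and $\mathbf EY^2=O(\varsigma)$. Hence $\varsigma=O(\Pr[Y>0])=O(\sqrt\varepsilon)$. As $\sum y_i\ge1-O(\sqrt\varepsilon)$, some $y_i$ is $1-O(\sqrt\varepsilon)$. ∎

### A.1 A Periodic Problem with Inverse Polynomial Gap

Let $V=\mathbb F_2^m$. A constraint graph is *periodic* if $V$ acts freely on its vertices and edges and preserves the constraints. Its *width* is the number of orbits. Throughout, "polynomial" refers to $|w|$.

By the PCP theorem for NEXP (see [4, Chapter 11]), $\mathcal L$ has a nonadaptive polynomial-time verifier with completeness $1$ and soundness $1/2$. It reads a constant number of bits of an exponentially long proof, and we take this number to be a power of two. Identify $V$ with the pairs (random string, query number), so that $m$ is polynomial.

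A *packet* is a pair (address, bit). Write $P\preceq P'$ if $P$ has the smaller address or $P=P'$. Each site $x\in V$ carries a name $\nu(x)\in V$ and packets $P_0(x),\dots,P_{2m}(x)$ and $\Pi_1(x),\dots,\Pi_m(x)$. The site checks the following, where $e_i$ are the unit vectors.

1. $\nu(x+e_i)=\nu(x)+e_i$ for all $i$.
2. $P_0(x)$ has the address of query $\nu(x)$. The verifier accepts the bits of $P_0$ at the sites differing from $x$ only in the query number, ordered by their names.
3. $\{P_l(x),P_l(x+e)\}=\{P_{l-1}(x),P_{l-1}(x+e)\}$ as multisets, where $e$ is the $l$-th term of $e_1,\dots,e_m,e_m,\dots,e_1$.
4. $\Pi_i(x)=\Pi_i(x+e_j)$ for $j\ge i$. Also $P_{2m}(x)\preceq\Pi_i(x)$ if $\nu(x)_i=0$, and $\Pi_i(x)\preceq P_{2m}(x)$ otherwise.

Given a correct proof, take $\nu(x)=x$ and sort the packets into lexicographic order of the sites. This is possible because the Beneš network in check 3 realizes every permutation. With $\Pi_i(x)=P_{2m}(x_1,\dots,x_{i-1},1,0,\dots,0)$, all checks pass.

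Conversely, suppose a fraction $\varepsilon$ of the sites fail. A function on a subcube that is locally constant outside a fraction $\varepsilon'$ of the sites differs from its most common value on at most a fraction $m\varepsilon'$. To see this, join two random sites by a shortest path.

After a translation, all but a fraction $O(m^2\varepsilon)$ of the sites therefore pass their checks, have $\nu(x)=x$, and have each $\Pi_i(x)$ equal to a fixed function of $x_1,\dots,x_{i-1}$. If two such sites first differ in coordinate $i$, their final packets are comparable through their common $\Pi_i$. These packets therefore agree with a single proof.

By check 3, all but a fraction $O(m^2\varepsilon)$ of the initial packets also agree with this proof. The verifier accepts it with probability $1-O(m^2\varepsilon)$. So $\varepsilon=\Omega(m^{-2})$ when $w\notin\mathcal L$.

Every site runs the same polynomial-size circuit. Convert it to 3CNF with private auxiliary variables and take the clause–variable constraint graph. This gives a periodic instance with constant alphabet, polynomial width, perfect completeness and inverse polynomial gap.

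### A.2 A Periodic Cut Problem with Constant Gap

One round of Dinur's amplification [10] preserves satisfiability, multiplies the size by a constant, and doubles the unsatisfied fraction until it reaches an absolute constant. It has four stages: degree reduction, superposition of an expander, powering, and composition. The analysis uses only the degree and the spectral gap of the superposed expander.

The other three stages are local constructions at vertices, walks and edges. They preserve periodicity if their choices are made once per orbit. So we only need a periodic expander on $V\times[M]$. By duplicating the instance we may assume $M\ge Cm$ for a large constant $C$.

Choose $v_1,\dots,v_M\in V$ so that every nonzero linear form is nonzero on at least a quarter of them. Such vectors exist by the Chernoff bound and can be found by exhaustive search. Put a fixed expander on each set $\{x\}\times[M]$, and add an edge from each $(x,j)$ to $(x+v_j,j)$. This is a replacement product of expanders, so it has bounded degree and constant spectral gap.

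After $O(\log|w|)$ rounds and one more degree reduction, the width is polynomial, the degree is bounded, and the gap is constant.

Now give each vertex a reference bit and encode its label relative to that bit. Each constraint becomes a predicate on $O(1)$ bits that is invariant under complementation. It can therefore be expressed by $O(1)$ not-all-equal clauses of size three with private auxiliary variables. Replace each clause by a triangle. We obtain a periodic graph of bounded degree on some $V\times[M]$, with $M$ polynomial. Its least fraction of uncut edges is $1/3$ if $w\in\mathcal L$, and is larger by a constant otherwise.

Label the orbit of the arc $(x,j)\to(x+v,j')$ by the *shift* $(v,-1)\in V\times\{\pm1\}$. Pad with self-reverse dummy arcs of shift $(0,+1)$ until every vertex has the same constant out-degree $d_0$. Cuts correspond to odd functions on $V\times\{\pm1\}\times[M]$. Such a function changes value along an arc exactly when the arc is an uncut edge. The least fraction of changing arcs is a known number $c_0$ if $w\in\mathcal L$, and at least $c_0+\gamma_0$ otherwise, for a constant $\gamma_0>0$.

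### A.3 A List of Bounded Length

Let $L\ge M+100$ be a polynomially bounded multiple of $3d_0$, and let $\ell$ be a prime with $ML<\ell\le2ML$. Put $W=\mathrm{SL}_{6m}(\mathbb F_\ell)$. Embed $V\times\{\pm1\}$ in $W$ by diagonal sign matrices, with $-1\mapsto-I$. Replacing $V\times\{\pm1\}$ by $W$ produces disjoint copies of the cut problem, so the optimum is unchanged.

Let $A_0$ be the group of $ML\times ML$ block monomial matrices with blocks in $W$, and let $z=-I$. We view an element as an arrangement of $ML$ cards. Card $i$ has a *position* in $[M]\times\mathbb Z_L$ and a *value* $\xi_i\in W$. Right multiplication moves positions and multiplies values. A *dictator* is an odd $\pm1$ function of one card's value and of the row, in $[M]$, of its position.

Split each row into $d_0$ equal parts, one for each outgoing arc orbit. Let $s_*\in A_0$ move each part to the part of the reverse orbit while applying the shift. The least $s_*$-cost of a dictator is the optimum of Section A.2.

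We next build a test for dictators. The positions are partitioned into columns $\{(j,c):j\in[M]\}$, and also into diagonals $\{(j,c+j):j\in[M]\}$. Two distinct positions never share both. Let $H_1,H_2\cong\mathrm{Sym}(L)$ permute the columns and the diagonals, respectively, while preserving rows.

For a set $B$ of positions, let $K_B=W^B\rtimes\mathrm{Sym}(B)$. Write $P_B$ and $P_{H_j}$ for averaging over right multiplication by $K_B$ and $H_j$. Let $B_1$ be a union of $2L/3$ columns and $B_2$ a union of $2L/3$ diagonals. Put
$$T_j=P_{H_j}P_{B_j}P_{H_j},\qquad T=\tfrac12(T_1+T_2).$$
Dictators satisfy $\langle\varphi,T\varphi\rangle=1/3$.

**Lemma A.2.** *For odd $\varphi:A_0\to\{\pm1\}$, the number $\varepsilon=\frac13-\langle\varphi,T\varphi\rangle$ is nonnegative, and $\varphi$ differs from a dictator on a fraction $O(\sqrt\varepsilon)$ of $A_0$.*

*Proof.* For each placement of the cards, take the Efron–Stein decomposition $\varphi=\sum_I\varphi_I$ in the values. Right multiplications preserve its component spaces, and $\varphi_\emptyset=0$.

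Put $\psi=P_{H_j}\varphi_I$. In $\langle\varphi_I,T_j\varphi_I\rangle=\|P_{B_j}\psi\|^2$ we may replace $B_j$ by a random $H_j$-translate $B$. The function $P_B\psi$ vanishes wherever a card of $I$ lies in $B$. By Jensen's inequality,
$$\langle\varphi_I,T_j\varphi_I\rangle\le\mathbf E\big[\varphi_I^2\,\Pr\nolimits_B(B\text{ misses the cards of }I)\big].$$
If $|I|\ge2$, this probability is at most $1/3$ for both values of $j$ and at most $1/9$ for one of them. Hence $\langle\varphi_I,T\varphi_I\rangle\le\frac29\|\varphi_I\|^2$.

For $I=\{i\}$ we have the identity
$$\tfrac13\|\varphi_I\|^2-\langle\varphi_I,T_j\varphi_I\rangle=\tfrac13\|\varphi_I-\psi\|^2+\mathbf E_B\big\|1_{\{\text{card }i\notin B\}}(\psi-P_B\psi)\big\|^2 .$$
Let $\varepsilon_i$ be its sum over $j$. So far we know that $\varepsilon\ge\frac19\sum_{|I|\ge2}\|\varphi_I\|^2+\frac12\sum_i\varepsilon_i$.

If $|B\cap B'|\ge|B\setminus B'|$, then $K_{B\cup B'}=K_{B'}K_BK_{B'}$. Indeed, one first gathers into $B$ the cards destined for $B\setminus B'$, then places them, and then places the rest. So for every function $\chi$,
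$$\|\chi-P_{B\cup B'}\chi\|\le4\big(\|\chi-P_B\chi\|+\|\chi-P_{B'}\chi\|\big).$$

Fix the position of card $i$. Couple two uniform unions of $2L/3$ columns that avoid it so that together they cover all other columns, and apply this inequality. Do the same for diagonals. Apply it once more to the two resulting sets, whose union contains every other position.

It follows that $\varphi_{\{i\}}$ is within squared distance $O(\varepsilon_i)$ of a function of the position and value of card $i$. After applying $P_{H_1}$, this becomes a function $X_i$ of the row and value only, and it is odd in the value.

Thus $\|\varphi-\sum X_i\|^2=O(\varepsilon)$. Since $L\ge100$, the law of the rows of any four cards is within a factor two of uniform. Lemma A.1 finishes the proof. ∎

Consider the probability measure on $A_0$ with operator $(1-\theta_0)T+\theta_0R_{s_*}$, and put $c_1=(1-\theta_0)/3+\theta_0c_0$. If $w\in\mathcal L$, some dictator has cost $c_1$ under this measure. Otherwise every odd function has cost at least
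$$c_1+\theta_0\gamma_0+\varepsilon/4-O(\theta_0\sqrt\varepsilon)\ \ge\ c_1+\theta_0\gamma_0-O(\theta_0^2).$$
A small rational constant $\theta_0$ therefore gives a constant gap.

The ring $M_{2m}(\mathbb F_\ell)^B$ has three generators: two constant tuples generating the matrix ring, and one tuple of distinct scalars. So $W^B$ is a quotient of $U_3$. The projection $P_B$ is the product of the averages over $W^B$ and $\mathrm{Sym}(B)$.

By (G1) and (G2), each subgroup average in $T$ can be approximated in operator norm, to any fixed accuracy, by a list of constant length. Taking products and mixtures gives a list in $A_0$ of constant length that retains a constant gap.

### A.4 A Fixed List in $U_t$

We have $A_0\le\mathrm{SL}_{n_0}(\mathbb F_\ell)$ with $n_0=6mML$. Embed it in
$$A=\mathrm{SL}_{3n_0}(\mathbb F_\ell)=\mathrm{EL}_3(M_{n_0}(\mathbb F_\ell))$$
by $s\mapsto\operatorname{diag}(s,s,s)$. This preserves $z=-I$. It also preserves the optimum, because the problem splits over the left cosets of $A_0$.

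Each entry $s$ of the list is a commutator $[u,v]$ in $\mathrm{GL}_{n_0}(\mathbb F_\ell)$ [32]. Then
$$\operatorname{diag}(s,1,1)=[\operatorname{diag}(u,u^{-1},1),\operatorname{diag}(v,1,v^{-1})],$$
$$\operatorname{diag}(u,u^{-1},1)=e_{12}(u)\,e_{21}(-u^{-1})\,e_{12}(u)\,e_{12}(-1)\,e_{21}(1)\,e_{12}(-1).$$
Use four ring variables per entry, standing for $u^{\pm1}$ and $v^{\pm1}$, and two more for generators of the matrix ring. The list is then the image of a fixed list $S_1$ under a surjection $U_t\to A$. Finally, $|A|=2^{\mathrm{poly}(|w|)}$, and all choices above can be made in exponential time. ∎

## B Proof of Theorem 4.2

In this appendix $c$, $C$ and $O(\cdot)$ depend only on $\Delta,\lambda,\beta$. The notation $\tilde O(\cdot)$ may also depend on $\theta$ and $S$, and hides a fixed power of $\log N$.

We choose $\theta$ first, then $p$, then a radius $R\ge r$, and then $p_0$. A term $o(1)$ can be made arbitrarily small by the last two choices, uniformly in $A$. In particular it is negligible against any fixed power of $1/N$.

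For a coloring $\sigma$, let $\delta(\sigma)$ and $\iota(\sigma)$ be the fractions of edges that are defects and isolated defects. We write $\operatorname{dist}$ for normalized Hamming distance. Functions on $A^{\mathbb P}$ are also regarded as colorings of $G$.

### B.1 Colorings with Few Defects

Call a word in the $a_i$ *short* if its length is $\tilde O(1)$.

**Lemma B.1.** *In $\Gamma_0$, the elements $s^{(h)}$ with $s\in S$ and $(1,g)$ with $g\in Q_p$ are short words of even length. The element $z$ is a short word of odd length.*

*Proof.* We work in $\tilde\Gamma=(U^{\mathbb P}\rtimes Q_p)\times\langle z\rangle$, which maps onto $\Gamma_0$. There the exponent of $z$ records the parity of a word.

A word traces a walk from $h$ in the Schreier graph on $\mathbb P$. Its coordinate at $h$ is the product of the labels $s_j^{\pm1}$ of the marked edges $\{\rho^ih_j,\rho^iah_j\}$ that the walk crosses.

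The Schreier graph stays connected when these $\Delta k$ edges are deleted. Otherwise, by expansion, the smallest component would have $O(k)$ vertices. But it would also contain a tree of depth $r$ hanging from a marked edge, which is impossible for large $p$. In the remaining graph every vertex is within distance $O(\log p)$ of one of $2\Delta k$ endpoints, so its diameter is $\tilde O(1)$. Hence for each $s\in S$ some short word fixes $h$ and has coordinate $s$ there.

The stabilizer of $h$ in $Q_p$ is metabelian, and $U=U''$. Products of double commutators therefore give, for each fixed $u\in U$, a short word $g_u\in U^{\mathbb P}$ with coordinate $u$ at $h$. Its support has size $\tilde O(1)$.

Each $b$ in the stabilizer of $h$ is the image of a word of length $O(\log p)$. Multiplying by $O(\log p)$ of the $g_s^{\pm1}$ gives a short word $w_b$ with image $b$ and trivial coordinate at $h$. For random $b$, the supports of $g_u$ and $w_bg_{u'}w_b^{-1}$ have $\tilde O(1/p)<1$ expected common points other than $h$. So for some $b$ their commutator is $[u,u']^{(h)}$.

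Since $U$ is perfect, each $s^{(h)}$ is short. We can thus cancel the lamp factors of $a_i$, leaving $z\cdot(1,a_i)$ as a short word. By (G3), every element of $Q_p$ is the image of both an even and an odd word of length $O(\log p)$. This gives the remaining claims. ∎

Let $\bar\sigma$ denote the average of $\sigma:\Gamma\to\mathbb R$ over the coordinate $y\in Q_{p'}$. We claim that
$$\|\sigma-\bar\sigma\|^2\le C\sum_{i=1,2}\|R_{a_0a_i}\sigma-\sigma\|^2. \tag{1}$$

Decompose into nontrivial irreducible representations $\varrho$ of $Q_{p'}$. A component of $\sigma-\bar\sigma$ is a matrix $T$ with $|\Gamma_0|$ columns. A group element $b$ acts on it by $T\mapsto\varrho(b)TO_b$, with $O_b$ unitary. Hence $T'=(TT^*)^{1/2}$ transforms by conjugation with $\varrho(b)$.

The map $T\mapsto T'$ preserves the Hilbert–Schmidt norm and is $\sqrt2$-Lipschitz in it [3]. The rank of $T'$ is at most $|\Gamma_0|\le\frac12\dim\varrho$. So at least half of its squared norm is orthogonal to the scalars, which are the only invariants under conjugation. The spectral gap in (G3) now gives (1).

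Lemma B.1 shows that the $a_i$ generate $\tilde\Gamma$. This group has property (T), being a finite extension of $U^{\mathbb P}$. Together with (1), this gives a spectral gap independent of $A$, and hence connectivity. Both $G$ and $G/\langle z\rangle$ cover the Cayley graph of $Q_{p'}$, so they have girth $\Omega(\log p')=\Omega(\log n)$. This proves (a). We may assume that both girths exceed $10R$.

Fix representatives of $A^{\mathbb P}/\langle z\rangle$. For a coloring $\sigma$, let $f_{g,y}$ be the odd function that equals $\sigma(\cdot,g,y)$ on these representatives. Put
$$J(f)=\sum_{s\in S}\sum_{h\in\mathbb P}\Pr_\xi[f(\xi s^{(h)})\ne f(\xi)].$$

**Lemma B.2.** *For uniform $(g,y)$, we have $\mathbf E\operatorname{dist}(f_{g,y},\sigma)=\tilde O(\delta(\sigma))$ and $\mathbf EJ(f_{g,y})=\tilde O(N\delta(\sigma))$.*

*Proof.* Write $\delta=\delta(\sigma)$. From a uniform vertex, a word of length $l$ multiplies the color by $(-1)^l$, except with probability $O(l\delta)$. By (1), resampling $y$ changes the color with probability $O(\delta)$. So we may disregard the image of the word in $Q_{p'}$.

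By Lemma B.1, except with probability $\tilde O(\delta)$, resampling $g$ preserves the color and multiplying by $z$ reverses it. This proves the first bound. Right multiplication by $s^{(h)}$ modifies the uniform lamp $gh$ and changes $\sigma$ with probability $\tilde O(\delta)$. The triangle inequality gives the second bound. ∎

### B.2 Counting Isolated Defects

Defects that lie close together could cost less free energy than separate ones. We therefore need a sharp lower bound that counts isolated defects only.

Let $f:A^{\mathbb P}\to\{\pm1\}$ be odd. Fix all lamps except $h$ at random, restrict $f$ to fixed representatives of $A/\langle z\rangle$ at $h$, and extend this restriction to an odd function on $A$. Let $\operatorname{val}(f)$ be the minimum over $h$ of the expected $S_1$-cost of that function. Then
$$\operatorname{val}(f)\ge\omega,\qquad|\operatorname{val}(f)-\operatorname{val}(f')|\le2\operatorname{dist}(f,f').$$
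Trying all restrictions finds an odd function of cost at most $\operatorname{val}(f)$ in polynomial time.

**Lemma B.3.** *If $f$ is odd and $J(f)\le K$, where $1\le K=\tilde O(1)$, then for large $p$*
$$\iota(f)\ge\frac{2k}N\Big(\frac{1-\theta}2+\theta\operatorname{val}(f)-O(\theta^2)\Big).$$

*Proof.* Put $\nabla_{h,s}f(\xi)=\frac12(f(\xi s^{(h)})-f(\xi))$. Let $\varepsilon$ be the squared norm of the Efron–Stein components of $f$ on two or more lamps. The one-lamp components are odd and independent. By Lemma A.1, $f$ is $O(\sqrt\varepsilon)$-close to an odd function of a single lamp $h^*$. Hence
$$\mathbf E_{s\in S_1}\|\nabla_{h^*,s}f\|^2\ge\operatorname{val}(f)-O(\sqrt\varepsilon). \tag{2}$$

*Smoothing.* Let $\mathsf W=\mathbf E_{s\in S_0}R_s$ and $\tau=\theta^2/K$. Obtain $\tilde f$ by applying the Markov kernel $\mathsf P=(1-\tau)(1-\tau\mathsf W)^{-1}$ to every lamp of $f$.

In a product eigenbasis of $\mathsf W$, a coefficient supported on $j$ lamps is multiplied by a number between $(1-2\tau)^j$ and $(1-\tau/2)^j$. Under the squared coefficients of $f$, the mean of $j$ is at most $4K$. Since $j(1-2\tau)^j\ge\min(j,2)-4\tau j$, we get
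$$\sum_h\mathbf E_{s\in S_0}\langle\nabla_{h,s}f,\nabla_{h,s}\tilde f\rangle=\frac12\sum_h\langle f,(1-\mathsf W_h)\tilde f\rangle\ge\frac{1+\varepsilon}2-O(\theta^2). \tag{3}$$

For $s\in S_0$, the identity $\mathsf P=1-\tau+\tau\mathsf W\mathsf P$ shows that $\mathsf P(xs,\cdot)$ has density at most $|S_0|/\tau$ with respect to $\mathsf P(x,\cdot)$. The centered densities at different lamps are orthogonal under the product kernel. Bessel's inequality therefore gives, at every $\xi$,
$$\sum_h|\nabla_{h,s}\tilde f(\xi)|^2\le|S_0|/\tau=\tilde O(1). \tag{4}$$

*Weighted counting.* Take a uniform edge $e$. Subdivide it, and all edges within distance $2r+2$, into steps that each modify one lamp. We disregard the factors $z$, and call a step *active* if it changes $f$. If a step of $e$ is the only active step, then $e$ is an isolated defect.

Give a step $j$ of $e$ from $\xi$ to $\xi s^{(h)}$ a weight $b_j\in[0,1]$. The weight is $|\nabla_{h,s}\tilde f(\xi)|$ if the step comes from $S_0$, and $1_{\{h=h^*\}}$ if it comes from $S_1$. Then
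$$\iota(f)\ge\sum_{j\in e}\mathbf E[b_j1_{\{j\text{ active}\}}]-\sum_{j\in e}\sum_{j'\ne j}\mathbf E[b_j1_{\{j'\text{ active}\}}].$$
By (2) and (3), the first sum is at least
$$\frac{2k}N\Big(\frac{1-\theta}2+\theta\operatorname{val}(f)+\frac\varepsilon4-O(\theta\sqrt\varepsilon)-O(\theta^2)\Big),$$
and $\varepsilon/4-O(\theta\sqrt\varepsilon)\ge-O(\theta^2)$. The second sum has $\tilde O(N^{1/4})$ terms. It suffices to bound each by $\tilde O(N^{-3/2})$.

*Pairs of steps.* Orient $j$ and $j'$ away from each other. They start at $\xi$ and $\xi'=\xi u$, and they apply $s$ at lamp $h$ and $s'$ at lamp $h'$. By (P), $u$ is determined by $g$ and is supported on $\tilde O(1)$ lamps other than $h$ and $h'$. Each of $\xi,\xi'$ is uniform and independent of $g$.

If $j$ comes from $S_1$, the term is at most $K/(N(N-1))$ by (P).

Suppose $j$ comes from $S_0$. An Efron–Stein component $\tilde f_I$ contributes to $\nabla_{h,s}\tilde f(\xi)-\nabla_{h,s}\tilde f(\xi')$ only if $I$ contains $h$ and meets the support of $u$. By (P), this difference has mean square
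$$\tilde O(N^{-2})\sum_I|I|^2\|\tilde f_I\|^2=\tilde O(N^{-2}).$$
Step $j'$ is active with probability at most $K/N$. By Cauchy–Schwarz, evaluating the weight at $\xi'$ instead of $\xi$ changes the term by $\tilde O(N^{-3/2})$. By (P) and (4), what remains is at most
$$\frac1{N(N-1)}\,\mathbf E\Big[\sum_h|\nabla_{h,s}\tilde f(\xi')|\sum_{h'}|\nabla_{h',s'}f(\xi')|\Big]\le\frac{\tilde O(\sqrt N)\,K}{N(N-1)}=\tilde O(N^{-3/2}).\qquad∎$$

### B.3 Reading a Coloring from a Sample

The map $F$ is a Möbius transformation of $q^{\Delta-1}$. So $F\circ F$ has negative Schwarzian derivative, which means that $((F\circ F)')^{-1/2}$ is strictly convex. The fixed point of $F$ lies strictly between $q^-$ and $q^+$, so by Rolle's theorem this convex function equals $1$ at two points of $(q^-,q^+)$. Hence $(F\circ F)'(q^\pm)<1$. The points $q^\pm$ are therefore attracting and depend smoothly on the parameters.

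Define $\alpha_0$ and $\alpha_1>0$ by the two equations $q^\pm=\alpha_0+\alpha_1\lambda(q^\pm)^\Delta$. We vary the parameters along the flow
$$\frac{d\ln\lambda}{dt}=2-\beta-\alpha_0+\alpha_1,\qquad\frac{d\beta}{dt}=-\frac{2\beta(1-\beta)}\Delta,\qquad|t|\le c,$$
which passes through the given parameters at $t=0$.

We also allow a small *tilt*, in which vertex $v$ has fugacity $\lambda_v=\lambda e^{\eta b(v)}$ for a coloring $b$. The *deficit* is
$$D_b(t)=\Phi(t)-\tfrac1n\ln Z_{t,b}(G).$$
We write $D(t)$ when there is no tilt, and then $\eta=0$ in the estimates below. This subsection applies to any $\Delta$-regular graph of girth above $10R$.

We have $Z(G)^2\le Z(G\times K_2)$, as in [9, 35]. To see this, expand pairs of spins in the basis $00$, $11$, $(01\pm10)/\sqrt2$. All vertex and edge coefficients are nonnegative except the edge coefficient $\beta-1$ of the antisymmetric vector, and the double cover reverses that sign.

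Combining this with the Sly–Sun limit gives
$$D(t)\ge-o(1),\qquad\text{and}\quad D(t)=o(1)\ \text{ if the graph is bipartite.} \tag{5}$$
This is uniform in $t$, since the deficits are uniformly Lipschitz.

Let $X$ be a sample, with indicators $x_v$. For an arc $u\to v$, consider the tree of depth $j$ hanging from $u$ away from $v$, with its spins at depth $j$ fixed as in $X$. Let $q^j_{u\to v}$ be the mean of $\beta^{x_u}$ in the model on this tree. Then
$$q^{j+1}_{u\to v}=\frac{1+\beta\lambda_u\prod_wq^j_{w\to u}}{1+\lambda_u\prod_wq^j_{w\to u}}, \tag{6}$$
where $w$ ranges over the children of $u$. By monotonicity and attraction, $q^j\in[q^--\epsilon_j,q^++\epsilon_j]$, where $\epsilon_j=C(e^{-cj}+\eta)$.

Let $1\le j<j'\le2R$, and let $\mathcal F$ be generated by all spins except those at depth less than $j'$ in this tree. For either sign $s$,
$$\mathbf E\big[|q^j_{u\to v}-q^s|\ \big|\ \mathcal F\big]\le C\big(|q^{j'}_{u\to v}-q^s|+\epsilon_j\big). \tag{7}$$
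Indeed, in the model on the tree alone, $q^j$ has mean $q^{j'}$ and lies on one side of $q^s$ up to $\epsilon_j$. The true conditional law has bounded density with respect to that model.

Define
$$\operatorname{err}(v)=\min_{s=\pm}\sum_{u\sim v}|q^R_{u\to v}-q^s|,$$
and let the *phase* $\sigma(v)$ be a minimizing sign. It is a fixed function of the spins within distance $R+1$ of $v$. Put
$$\mathcal E=\mathbf E\Big[\frac1n\sum_v\operatorname{err}(v)+\delta(\sigma)\Big].$$

**Lemma B.4.** *$D_b'(t)\ge c\,\mathcal E-C\eta-o(1)$.*

*Proof.* Let $O_v=(1-x_v)\big(\frac1\Delta\sum_{u\sim v}\beta^{x_u}-\alpha_0\big)-\alpha_1x_v$. Then
$$\sum_vO_v=(1-\alpha_0)n-(2-\beta-\alpha_0+\alpha_1)|X|+\tfrac{2(1-\beta)}\Delta e(X),$$
so $\frac d{dt}\ln Z_{t,b}=(1-\alpha_0)n-\mathbf E\sum_vO_v$.

Write $q_u=q^R_{u\to v}$. Given the spins at distance at least $R+1$ from $v$, the mean of $O_v$ is
$$\frac{\Psi(q)}{1+\lambda\prod_uq_u}+O(\eta),\qquad\Psi(q)=\frac1\Delta\sum_uq_u-\alpha_0-\alpha_1\lambda\prod_uq_u .$$
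By construction, $\Psi$ vanishes when all $q_u$ equal $q^+$ and when all equal $q^-$.

The formula for $\Phi$ is stationary in $q^\pm$. So $\lambda\partial_\lambda\Phi$ and $\beta\partial_\beta\Phi$ are the densities of $|X|$ and $e(X)$ in the tree measure with alternating messages $q^\pm$. In that measure $O_v$ has mean zero. Hence $\Phi'=1-\alpha_0$, and $D_b'=\frac1n\mathbf E\sum_vO_v$.

At a corner of $[q^-,q^+]^\Delta$, the value of $\Psi$ is a strictly concave function of the number of coordinates equal to $q^+$. It is therefore positive at all nonconstant corners. Since $\Psi$ is multi-affine, $\Psi(q)$ is its mean under independent unbiased rounding of the coordinates to $q^\pm$. The rounded point is nonconstant with probability at least $c\min_s\sum_u|q_u-q^s|$. Thus $\Psi(q)\ge c\operatorname{err}(v)-C\epsilon_R$.

It remains to bound $\delta(\sigma)$. By (6), $q^{R+1}_{u\to v}$ is within $C(\operatorname{err}(u)+\eta)$ of $q^{-\sigma(u)}$. Applying (7) with the sign nearest to $q^{R+1}_{u\to v}$ gives
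$$\mathbf E|q^R_{u\to v}-q^{-\sigma(u)}|\le C(\mathbf E\operatorname{err}(u)+\epsilon_R).$$
Also $|q^R_{u\to v}-q^{\sigma(v)}|\le\operatorname{err}(v)$. Therefore $\Pr[\sigma(u)=\sigma(v)]\le C(\mathbf E\operatorname{err}(u)+\mathbf E\operatorname{err}(v)+\epsilon_R)$. ∎

### B.4 The Price of a Defect

The defects of an odd coloring come in pairs $\{u,v\}$, $\{zu,zv\}$. To *switch* a pair is to replace it by $\{u,zv\}$, $\{zu,v\}$. Any graph obtained by switching covers $G/\langle z\rangle$, so it has large girth and satisfies (5).

Suppose the switched defects are isolated, so that the trees of depth $r$ hanging from their endpoints are disjoint. Let $Y$ be the set of vertices at depth less than $r$ in these trees. For fixed spins outside $Y$, switching multiplies the total weight by
$$e^{\Xi}=\prod_{\text{pairs}}\frac{\Theta(q_u,q_{zv})\,\Theta(q_{zu},q_v)}{\Theta(q_u,q_v)\,\Theta(q_{zu},q_{zv})}, \tag{8}$$
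where $q_u=q^r_{u\to v}$, and similarly for the other endpoints. The function $\ln\Theta$ is Lipschitz on the range of these messages.

**Lemma B.5.** *$D(0)\le\frac{\Delta\kappa k}N\big(\frac{1-\theta}2+\theta\omega+O(\theta^2)\big)$.*

*Proof.* Take the coloring of Example 4.1 for an optimal $\varphi$, with defect fraction $\iota$, and switch all its defects. The resulting graph $G'$ is bipartite. By (5), the mean value theorem and Lemma B.4, there is a time $t=o(1)$ at which the untilted model on $G'$ has $\mathcal E=o(1)$.

By (7), the two depth-$r$ messages on an edge of $G'$ are then close to $q^+$ and $q^-$, in some order. The expected total error over the switched edges is $O(e^{-cr}\iota n)+o(n)$. With exact messages, switching a pair back multiplies the weight by $1$ or by $e^{-2\kappa}$. Jensen's inequality gives
$$\ln Z_t(G)\ge\ln Z_t(G')-\tfrac\Delta2\iota n\,(\kappa+O(e^{-cr}))-o(n).$$
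Now use (5) for $G'$ and the value of $\iota$. ∎

From now on the tilt is $\eta=k/N$. Put
$$\mu=\frac12\Big(\frac{\lambda(q^+)^\Delta}{1+\lambda(q^+)^\Delta}-\frac{\lambda(q^-)^\Delta}{1+\lambda(q^-)^\Delta}\Big)>0 .$$

Choose $(g,y)$ uniformly and independently of $X$, and let $f=f_{g,y}$ be obtained from the phases $\sigma$. Let $P$ be the set of vertices within distance $R+1$ of the fiber $A^{\mathbb P}\times\{(g,y)\}$. Then $f$ is determined by $(g,y)$ and $X\cap P$. Only $o(n)$ vertices lie within distance $4R$ of the fiber. In particular, $X\cap P$ has entropy $o(n)$.

Let $b$ be an odd coloring that is either fixed or determined by $(g,y,X\cap P)$. For each $v$ far from the fiber, condition on the spins at distance at least $R+1$ from $v$. Since $\sum_vb(v)=0$, this gives
$$\frac1n\mathbf E\sum_{v\in X}b(v)=\mu-2\mu\,\mathbf E\operatorname{dist}(b,\sigma)+O(\mathcal E+\eta)+o(1). \tag{9}$$

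Lemma B.4 gives a strong bound on $\mathcal E$ only at some nearby time, where the model might prefer a different coloring. The tilt penalizes such a change.

**Lemma B.6.** *For every odd $b:A^{\mathbb P}\to\{\pm1\}$,*
$$D_b(0)\ge-\eta\mu+\Delta\kappa\eta\Big(\frac{1-\theta}2+\theta\operatorname{val}(b)-O(\theta^2)\Big).$$

*Proof.* We have $|D_b-D|\le\eta$. By (5) and Lemma B.5, $D_b(0)-D_b(-\theta^2)\le C\eta$. So at some $t\in[-\theta^2,0]$ we have $D_b'(t)\le C\eta/\theta^2$. We work with the tilted model at this time.

Lemma B.4 gives $\mathcal E=\tilde O(1/N)$. Lemma B.2 then gives $\mathbf E\operatorname{dist}(f,\sigma)=\tilde O(1/N)$ and $\mathbf EJ(f)=\tilde O(1)$. By Markov's inequality, Lemma B.3 applies with probability at least $1-\theta^2$. Hence
$$\mathbf E\iota(f)\ge2\eta\Big(\frac{1-\theta}2+\theta\,\mathbf E\operatorname{val}(f)-O(\theta^2)\Big). \tag{10}$$

Given $(g,y,X\cap P)$, switch all pairs of isolated defects of $f$ that lie farther than $4R$ from the fiber, and call the result $G'$. Let $\{u,v\}$ be a switched defect of color $s$. The coloring $f$ is proper on the tree of depth $r$ below $u$. If every vertex $w$ at depth $r$ sent $q^{f(w')}$ to its parent $w'$, the untilted recursion would therefore return $q^{-s}$ at $u$.

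In logarithmic coordinates, each partial derivative of (6) has absolute value at most $\lambda_u/(1+\lambda_u)<1$. Thus
$$|q^{R+r}_{u\to v}-q^{-s}|\le Ce^{-cr}\sum_w|q^R_{w\to w'}-q^{f(w')}|+C\eta\Delta^r .$$
The trees are disjoint. So the sums on the right, added over all switched defects, have expectation at most $Cn(\mathcal E+\mathbf E\operatorname{dist}(f,\sigma))=\tilde O(n/N)$.

The trees of depth $R+r$ avoid $P$, so (7) transfers this estimate to the depth-$r$ messages. With exact messages, each factor of (8) is $e^{2\kappa(t)}$. Since $|Y|\le C\Delta^r\iota(f)n$, we obtain
$$\frac1n\mathbf E\big[\Xi-2\eta|Y|\big]\ge\frac\Delta2\big(\kappa(t)-N^{-c}\big)\mathbf E\iota(f)-\tilde O(N^{-1-c}). \tag{11}$$

Now sum over the spins outside $Y$ that agree with $X\cap P$, and remove the tilt. This gives
$$Z_t(G')\ge Z_{t,b}(G)\,\Pr[X\cap P]\ \mathbf E\Big[\exp\Big(\Xi-2\eta|Y|-\eta\sum_{v\in X}b(v)\Big)\ \Big|\ X\cap P\Big].$$
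Take logarithms, apply Jensen's inequality, and average. We use (5) for $G'$ and (9)–(11), and note that $\kappa$ and $\mu$ change by $O(\theta^2)$ between times $t$ and $0$. The result is
$$D_b(t)\ge-\eta\mu+2\eta\mu\,\mathbf E\operatorname{dist}(b,f)+\Delta\kappa\eta\Big(\frac{1-\theta}2+\theta\,\mathbf E\operatorname{val}(f)-O(\theta^2)\Big).$$
For $\theta\le\mu/(\Delta\kappa)$, the distance term lets us replace $\operatorname{val}(f)$ by $\operatorname{val}(b)$. Finally, Lemma B.4 gives $D_b(0)\ge D_b(t)-O(\theta^2\eta)$. ∎

### B.5 Free Energy and Decoding

Consider the untilted model at $t=0$. The second derivative of $\frac1n\ln Z_t$ is a nonnegative variance term plus $O(1)$, so $D''\le C$. By (5) and Lemma B.5, with $\tau=N^{-1/2}$,
$$D'(0)\le\frac{D(0)-D(-\tau)}\tau+C\tau\le\tilde O(N^{-1/2}).$$
Lemmas B.4 and B.2 show that $\mathcal E$ and $\mathbf E\operatorname{dist}(f,\sigma)$ are $\tilde O(N^{-1/2})$.

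For each value of $(g,y,X\cap P)$, tilt toward the corresponding $f$. By Jensen's inequality,
$$\ln Z_{0,f}(G)\ge\ln Z(G)+\ln\Pr[X\cap P]+\eta\,\mathbf E\Big[\sum_{v\in X}f(v)\ \Big|\ X\cap P\Big].$$
Averaging and using (9) gives $\mathbf ED_f(0)\le D(0)-\eta\mu+\tilde O(N^{-3/2})$. Lemma B.6 now yields
$$D(0)\ge\Delta\kappa\eta\Big(\frac{1-\theta}2+\theta\,\mathbf E\operatorname{val}(f)-O(\theta^2)\Big).$$
Since $\operatorname{val}(f)\ge\omega$, this and Lemma B.5 prove (b). They also show that $\mathbf E\operatorname{val}(f)\le\omega+O(\theta)$. By Markov's inequality, $\operatorname{val}(f)\le\omega+O(\theta)$ with probability at least $9/10$.

For (c), the decoder computes the phases of its input and picks $(g,y)$ at random. It forms the corresponding odd function $f'$ and returns an odd function on $A$ of cost at most $\operatorname{val}(f')$.

Changing $c'n$ spins changes at most $c'\Delta^{R+2}n$ phases. Choose the constant $c'$ small in terms of $R$ and $\theta$. Whenever the input differs from $X$ in at most $c'n$ vertices, we then have $\operatorname{dist}(f,f')\le\theta$ for at least $9/10$ of the pairs $(g,y)$. So the output has cost at most $\omega+O(\theta)$ with probability at least $1/2-1/10-1/10>1/4$. ∎
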